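# Limits of EM algorithms for polynomial objectives over unbounded sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asai and Gotoh minimize a polynomial $F$ by an EM algorithm after writing a decreasing function of $F$ as the expectation of a positive function under an exponential family. When the decision variable is the mean of the family, the algorithm is a natural gradient descent with unit step. Their examples of this kind cover all polynomials on a box or a simplex, but only convex quadratics on $\mathbb R^p$. We study this gap for steep families whose mean domain is the interior of the feasible set. Let $F$ have a positive definite leading form. If $F$ is not rescaled, the only possibility is an unconstrained quadratic with a normal distribution. If $p\ge2$ and $F$ is generic of degree at least $p+2$, then on an unbounded feasible set no family with an everywhere finite Laplace transform works, whatever the rescaling. This already excludes a strongly convex quartic in two variables. In contrast, one heavier-tailed family works for every coercive polynomial on $\mathbb R^p$. For the generic polynomials above on $\mathbb R^p$, a variance of order $\|\theta\|\ln\|\theta\|$ is impossible, while order $\|\theta\|\ln^2\|\theta\|$ suffices.

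## 1. Introduction

The EM algorithm of Dempster, Laird, and Rubin [7] was designed for likelihoods with missing data. Asai and Gotoh [2] observed that it also applies to a deterministic objective $f$, provided that $e^{-f(\theta)}=\mathbb E_\theta[G(X)]$ for some $G>0$. For an exponential family with mean $\theta$, the resulting algorithm is a natural gradient descent that needs no line search.

Their examples differ sharply between bounded and unbounded sets. On a box or a simplex, any polynomial $F$ is allowed after the rescaling $f=-\ln(K-F)$. On unbounded sets, all their objectives are linear or quadratic. This article asks whether another distribution or another rescaling removes the restriction.

Table 1.1 lists the answers. We call a nonconstant polynomial *elliptic* if its leading form is positive definite, and a family *light-tailed* if its Laplace transform is finite everywhere. The normal, binomial, multinomial, and Poisson distributions used in [2] are all light-tailed. Nondegeneracy is a generic condition defined in Section 3.2.

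**Table 1.1.** Existence of EM algorithms of natural gradient type

| Theorem | objective | feasible set | rescaling | distribution | existence |
|---|---|---|---|---|---|
| 3.1 | elliptic | any | none | any | only quadratic, $\mathbb R^p$, normal |
| 3.2 | elliptic, nondegenerate, degree $\ge p+2\ge4$ | unbounded | any | any light-tailed | no |
| 4.2 | elliptic | product of lines and half-lines | $-\ln(K+e^{-F})$ | independent of $F$ | yes, in closed form |
| 4.4 | coercive | $\mathbb R^p$ | suitable | independent of $F$ | yes |
| 4.5 | elliptic | $\mathbb R^p$ | suitable | variance $O(\lVert\theta\rVert\ln^2\lVert\theta\rVert)$ | yes |

The main result is Theorem 3.2. It allows the distribution, the function $G$, and the rescaling all to depend on the objective, and it assumes no independence among coordinates. The last three rows show that its tail condition is necessary and nearly sharp. They are existence results, and we make no claim about their efficiency.

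*Relations to existing works.* Theorem 3.1 is an analogue of the theorem of Marcinkiewicz [15] that a polynomial cumulant function has degree at most two. Datta and Polson [6] used that theorem to bound the degree of a polynomial log-density of a normal location mixture. In our terms, they treat the normal family without rescaling.

The function $G$ is a positive unbiased estimator. Jacob and Thiery [11] proved that no nonconstant function of a real mean has a nonnegative unbiased estimator valid for all distributions at once. Their proof perturbs the distribution, which is not possible within a fixed exponential family. The half-line distribution in Theorem 4.2 is the dilogarithm family studied by Letac [13].

The proof of Theorem 3.2 borrows several ideas from complex analysis: common factors of dependent functions (Stein [17]; see also [8]), the use of the Jacobian in value distribution theory (Carlson and Griffiths [4]), the growth of compositions (Clunie [5]), and a touching argument modelled on Zerner [19]. We know of no earlier obstruction to the scheme of [2] that covers all light-tailed families and all rescalings.

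*Structure of the paper.* Section 2 fixes the class of algorithms. Section 3 states the impossibility results, Section 4 gives three constructions, and Section 5 lists open cases. Proofs are collected in the appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $[p]=\{1,\dots,p\}$, and $e_j$ for the unit vectors. The leading form of a polynomial $F$ of degree $d$ is $F_d$. Positive constants $c,C$ may change from line to line.

## 2. EM scheme with a rescaled objective

We minimize a polynomial $F$ over a closed convex set $\Theta\subset\mathbb R^p$ with nonempty interior. Let $\mu$ be a probability measure whose support has closed convex hull $\Theta$. Put
$$L(\eta)=\int e^{\eta^\top x}\mu(dx),\qquad k=\ln L,\qquad D=\operatorname{int}\{\eta\in\mathbb R^p: L(\eta)<\infty\},$$
and assume $0\in D$. The distribution $e^{\eta^\top x-k(\eta)}\mu(dx)$ has mean $\theta=\nabla k(\eta)$ and covariance $V=\nabla^2k(\eta)\succ0$. We denote it by $p_\theta$.

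We call these distributions a *family on $\Theta$* if $\nabla k(D)=\operatorname{int}\Theta$. This is equivalent to steepness, that is, $\|\nabla k\|\to\infty$ at every boundary point of $D$ [3, Theorem 9.2]. The family is light-tailed if $D=\mathbb R^p$.

An *EM representation* of $F$ consists of a family on $\Theta$, a function $G>0$, and a strictly decreasing function $\psi:F(\Theta)\to(0,\infty)$ such that
$$\mathbb E_\theta[G(X)]=\psi(F(\theta))\qquad\text{for all }\theta\in\operatorname{int}\Theta.\tag{2.1}$$
The rescaled objective is $f=-\ln\psi(F)$. The choice $\psi(t)=e^{-t}$ means no rescaling.

This is the setting of [2, Theorem 3.3], with $\operatorname{int}\Theta$ equal to the whole mean domain as in the three examples of [2, Section 4]. One replaces the latent variable there by its unbiased sufficient statistic, and $G$ by its conditional expectation given that statistic. By that theorem, the EM update is
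$$\theta^+=\frac{\mathbb E_\theta[XG(X)]}{\mathbb E_\theta[G(X)]}=\theta-V(\theta)\nabla f(\theta)\in\operatorname{int}\Theta.\tag{2.2}$$
Evaluating the surrogate of [2, Proposition 3.1(b)] at $\theta^+$ gives the known inequality (see also [12])
$$f(\theta)-f(\theta^+)\ge \mathrm{KL}(p_{\theta^+}\|p_\theta).\tag{2.3}$$

**Remark 2.1.** A family with $\|V(\theta)\|\le C(2+\|\theta\|)\ln(2+\|\theta\|)$ is light-tailed. Indeed, $\ln\ln(2+\|\nabla k\|)$ is then Lipschitz on $D$, so steepness leaves $D$ no boundary point.

## 3. Limits of EM scheme with exponential family distributions

### 3.1. Objectives without rescaling

**Theorem 3.1.** *Suppose that an elliptic polynomial $F$ has an EM representation on $\Theta$ with $\psi(t)=e^{-t}$. Then $F$ is quadratic, $\Theta=\mathbb R^p$, and the family is normal with constant covariance.*

See Appendix A.2 for the proof.

For elliptic objectives, the example of [2, Proposition 4.1] is therefore the only one without rescaling. In particular, no change of distribution turns the EM algorithm for a strictly convex quadratic program with $\Theta\ne\mathbb R^p$ into the update (2.2) with $f=F$.

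### 3.2. Objectives with arbitrary rescaling

We call $F$ *nondegenerate* if $\nabla F_d$ has no zero in $\mathbb C^p\setminus\{0\}$ and $\nabla^2F$ is invertible at every complex critical point. Both conditions hold outside a proper algebraic subset of the polynomials of degree $d$.

**Theorem 3.2.** *Let $p\ge2$, and let $F$ be elliptic and nondegenerate of degree $d\ge p+2$. If $\Theta$ is unbounded, then $F$ has no EM representation with a light-tailed family on $\Theta$.*

The proof occupies Appendices A.3–A.5. It continues $F(\nabla k)$ and $\mathbb E[G]$ to complex values of $\eta$ and writes both as functions of one meromorphic function. A Jacobian estimate then forces $L$ to have no zeros, and growth estimates exclude the remaining families.

**Corollary 3.3.** *For every $p\ge2$, the quartic $\theta_1^4+\theta_2^4+\theta_1^2+\theta_2^2$ has no EM representation with a light-tailed family on $\mathbb R^p$ or on $\mathbb R^p_+$.*

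See Appendix A.6 for the proof.

**Remark 3.4.** Theorem 3.2 needs some nondegeneracy, because $\|\theta\|^4$ is a rescaled quadratic. It needs $p\ge2$, because so is $\theta^4+\theta^2$ on the line. It needs unboundedness because of the binomial example in [2].

## 4. Three examples with heavier tails

Each construction finds a bounded, possibly negative, unbiased estimator and adds a constant to it. Put $\sigma(x)=\sup_{\eta\in D}\eta^\top x\in[0,\infty]$, and call $D+i\mathbb R^p$ the *tube*.

**Proposition 4.1.** *Let $\mu=\mu_1*\mu_2$ for probability measures on $\mathbb Z^p$, and let $L_1$ be the Laplace transform of $\mu_1$. Suppose that for an integer $q$,*
$$\mu_1(x)\ge c\,e^{-\sigma(x)}(1+\|x\|)^{-q},\qquad x\in\mathbb Z^p.\tag{4.1}$$
*Let $v$ be holomorphic and $2\pi i\mathbb Z^p$-periodic on the tube, and real on $D$. If the derivatives of $vL_1$ of orders $0,\dots,q$ are bounded on the tube, then there is a bounded real $G_0$ with $\mathbb E_{\nabla k(\eta)}[G_0]=v(\eta)$ on $D$.*

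See Appendix A.7 for the proof. When $v=\psi_0(F(\nabla k))$ with $\psi_0$ positive and strictly decreasing, (2.1) holds with $G=K+G_0$ and $\psi=K+\psi_0$ for every $K>\sup|G_0|$.

### 4.1. Minimization of an elliptic polynomial with sign constraints

Let $\Theta$ be a product of copies of $\mathbb R$ and $\mathbb R_+$, and put $\rho=\sqrt2-1$. We take independent compound Poisson coordinates with jump intensities $\rho^{|x|}/x^2$. The jump $x$ runs over the odd integers for a free coordinate, and over the positive integers for a nonnegative one.

**Theorem 4.2.** *This is a family on $\Theta$ with $V=\operatorname{diag}(V_j(\theta_j))$, where*
$$V_j(t)=\cosh t\,\sqrt{\cosh 2t}\ \ \text{on }\mathbb R,\qquad V_j(t)=e^t-1\ \ \text{on }\mathbb R_+.$$
*With this family, every elliptic polynomial has an EM representation with $\psi(t)=K+e^{-t}$ for all sufficiently large $K$.*

See Appendix A.8 for the proof. The update (2.2) takes the following form.

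**Algorithm 1** (EM algorithm for an elliptic polynomial with sign constraints)

1. Take $K$ as in Theorem 4.2 and $\theta^{(0)}\in\operatorname{int}\Theta$.
2. For $t=1,2,\dots$, compute
$$\theta_j^{(t)}\gets\theta_j^{(t-1)}-\frac{V_j(\theta_j^{(t-1)})}{1+Ke^{F(\theta^{(t-1)})}}\,\frac{\partial F}{\partial\theta_j}(\theta^{(t-1)}),\qquad j\in[p].$$

### 4.2. Minimization of a coercive polynomial

A coercive polynomial need not be elliptic, as the Rosenbrock function shows. To cover this case we couple the coordinates through
$$P(\eta)=\frac1{2p}\sum_{j\in[p]}\cosh\eta_j .$$

**Proposition 4.3.** *Let $B(s)=\sum_{n\ge1}na_n(1-s)^{n-1}$ converge for $|1-s|<1$. Suppose that $a_n\ge cn^{-3}$ and that $B(s)\to\infty$ as $s\downarrow0$. Then $k=\sum_na_n(P^n-2^{-n})$ defines a family on $\mathbb R^p$, supported by $\mathbb Z^p$, with*
$$D=\{P<1\},\qquad \theta=B(1-P)\nabla P.$$
*Its measure satisfies (4.1) with $q=2p+3$.*

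**Theorem 4.4.** *The function*
$$B(s)=\int_0^{1/2}\frac{dt}{(s+t)\ln(1/t)}$$
*defines a family with which every coercive polynomial on $\mathbb R^p$ has an EM representation. One may take $\psi(t)=K+\exp(-e^{(R+t)^m})$, where $K,R,m$ depend on $F$ and $R+F\ge1$.*

See Appendices A.9 and A.10 for the proofs.

### 4.3. A family with nearly minimal variance

**Theorem 4.5.** *Every elliptic polynomial $F$ on $\mathbb R^p$ has an EM representation whose family, depending on $F$, satisfies*
$$\|V(\theta)\|\le C(2+\|\theta\|)\ln^2(2+\|\theta\|).$$
*One may take $\psi(t)=K+(R+t)^{-m}$ for suitable $K,R,m$ with $R+F>0$.*

See Appendix A.11 for the proof. For the polynomials of Theorem 3.2, Remark 2.1 shows that $\ln^2$ cannot be replaced by $\ln$.

### 4.4. Global convergence

**Corollary 4.6.** *Let $\Theta=\mathbb R^p$. For each representation in Theorems 4.2, 4.4, and 4.5, the iterates of (2.2) converge to a stationary point of $F$ from every starting point.*

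See Appendix A.12 for the proof.

## 5. Concluding remarks

The restriction to quadratics in the unconstrained example of [2] comes from the tails of the latent distribution. It fails to disappear for generic quartics in the plane under any light-tailed family, and it disappears for all coercive polynomials under one heavier-tailed family.

We have not settled generic elliptic polynomials of degree $4\le d\le p+1$, nor variances between the orders $\|\theta\|\ln\|\theta\|$ and $\|\theta\|\ln^2\|\theta\|$. Our lower bounds also do not cover the extension in [2, Section 5], where the mean is confined to an affine subspace and the update is in general not a natural gradient step.

## Appendix A. Proofs

Put $\tilde L(\eta)=\int e^{\eta^\top x}G(x)\mu(dx)$. For a light-tailed family, $L$ and $\tilde L$ are entire. We then let $Z=\{L=0\}\subset\mathbb C^p$ and regard
$$\theta=\nabla L/L,\qquad V=(\nabla\theta_1,\dots,\nabla\theta_p),\qquad H=F(\theta),\qquad U=\tilde L/L$$
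as meromorphic functions of $\eta$. They are holomorphic off $Z$.

If $Z=\emptyset$, then $k$ is entire, and $|L(\eta)|\le L(\operatorname{Re}\eta)$ gives
$$\operatorname{Re}k(\eta)\le k(\operatorname{Re}\eta).\tag{A.1}$$
By (A.1) and the Borel–Carathéodory inequality, a quadratic or exponential upper bound for $k$ on $\mathbb R^p$ yields a bound of the same kind for $|k|$ on $\mathbb C^p$. In the quadratic case, $k$ is a quadratic polynomial and the family is normal.

### A.1. Zeros of the Laplace transform

**Lemma A.1.** *If the family is light-tailed, $F$ is elliptic, and $H$ is entire, then $Z=\emptyset$.*

*Proof.* Choose $\varepsilon>0$ such that $F_d(a)\ne0$ whenever $\|\operatorname{Re}a\|=1$ and $\|\operatorname{Im}a\|\le\varepsilon$. Suppose that $Z\neq\emptyset$. The function $\|\operatorname{Im}\eta\|+\varepsilon(1+\|\operatorname{Re}\eta\|^2)^{1/2}$ attains its minimum on $Z$ at some $\eta^*=x+iy$, and $y\ne0$ because $L>0$ on $\mathbb R^p$. Its differential there is $\xi\mapsto\operatorname{Im}(a^\top\xi)$, where
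$$a=y/\|y\|+i\varepsilon x/(1+\|x\|^2)^{1/2}.$$

Let $Q$, of degree $m\ge1$, be the lowest homogeneous term of $L$ at $\eta^*$. Then $t^{-m}L(\eta^*+t\xi)\to Q(\xi)$ locally uniformly as $t\downarrow0$. By minimality, on any compact subset of $\{\operatorname{Im}(a^\top\xi)<0\}$ these functions have no zeros for small $t$. Hurwitz's theorem shows that $Q$ has no zeros in this half-space. By homogeneity, $Q$ vanishes only where $a^\top\xi=0$, so it is a constant multiple of $(a^\top\xi)^m$.

For $a^\top\xi\ne0$ it follows that $t\,\theta(\eta^*+t\xi)\to ma/(a^\top\xi)$. Hence $t^dH(\eta^*+t\xi)$ has a nonzero limit, which is impossible for an entire $H$. ∎

### A.2. Proof of Theorem 3.1

On $D$, the function $k-F(\nabla k)=\ln\tilde L$ is convex, so it is bounded below by an affine function. Also $F(\theta)\ge c\|\theta\|^2-C$. For a large $C_0$, the function $y=k+C_0(1+\|\eta\|)$ therefore satisfies
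$$y\ge F(\nabla k),\qquad y\ge1+c\|\nabla k\|^2 .$$
Its derivative along any ray from $0$ is at most $C\sqrt y$, whence $y\le C(1+\|\eta\|)^2$. Thus $\nabla k$ is bounded on bounded subsets of $D$, and steepness gives $D=\mathbb R^p$.

The identity $e^{-H}=U$ extends to $\mathbb C^p\setminus Z$. If $H$ had a polar hypersurface, $e^{-H}$ would have an essential singularity on a generic transversal disc, whereas $U$ is meromorphic. So $H$ is entire, and $Z=\emptyset$ by Lemma A.1. The quadratic bound on $k$ now shows that the family is normal, so $\Theta=\mathbb R^p$ and $\nabla k$ is an invertible affine map. Finally, $F(\nabla k)\le y$ forces $d=2$. ∎

### A.3. Results used from function theory

For a meromorphic $\phi$ on $\mathbb C^p$, let $m(r,\phi)$ be the mean of $\ln^+|\phi|$ over the sphere of radius $r$. We use this notation for nonnegative functions too. Let $N(r,\phi)$ be the integrated counting function of the poles, and put $T(r,\phi)=m(r,\phi)+N(r,\phi)$. The following hold for nonconstant $\phi$ [16, 18].

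* **(N1)** $T(r,g\circ\phi)=(\deg g)\,T(r,\phi)+O(\ln r)$ for nonconstant rational $g$. For sums and products of functions, $T$ is subadditive up to $O(1)$. The function $\phi$ is rational if and only if $\liminf T(r,\phi)/\ln r<\infty$.
* **(N2)** For distinct $z_1,\dots,z_q\in\mathbb C$, and $r$ outside a set of finite measure,
$$m(r,\|\nabla\phi/\phi\|)\le E(r),\qquad (q-2)T(r,\phi)\le\sum_{i}N\Big(r,\frac1{\phi-z_i}\Big)+E(r),$$
where $E(r)=O(\ln r+\ln^+T(r,\phi))$.

For a nonconstant entire $\phi$ of one variable, let $M(r,\phi)$ be its maximum modulus. Let $\nu(r)$ be its central index, that is, the index of the largest term of its Taylor series on $|z|=r$.

* **(W1)** If $\min_{|z|=r}|\phi|$ is bounded in $r$, then $\ln M(r,\phi)\ge c\sqrt r$ for large $r$ [10].
* **(W2)** For large $r$ outside a set of finite logarithmic measure, the image of $\{|z|\le r\}$ contains the circle of radius $M(r,\phi)/2$ about $0$. Moreover, $|z\phi'(z)|\ge\nu(r)M(r,\phi)/4$ whenever $|z|=r$ and $|\phi(z)|\ge M(r,\phi)/2$.

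For polynomials, (W2) is elementary. Otherwise it follows by the theorems of Rouché and Cauchy from the Wiman–Valiron relation $\phi(ze^\tau)=(1+o(1))e^{\nu\tau}\phi(z)$, valid at such points for $|\tau|\le10/\nu$ [9]. The central index is nondecreasing, and $\nu(r)=O(r)$ implies $\ln M(r,\phi)=O(r)$.

### A.4. Two lemmas for Theorem 3.2

Assume the hypotheses of Theorem 3.2, and suppose that a light-tailed representation exists. On $\mathbb R^p$ we have $U=\psi(H)$. There $H$ is unbounded, while $U$ is nonconstant and $0<U\le\psi(\min_\Theta F)$. Near a real point where $\nabla H\ne0$, the function $U$ depends only on $H$. By analytic continuation, $dH\wedge dU=0$ on $\mathbb C^p$.

**Lemma A.2.** *There are nonconstant meromorphic functions $h$ on $\mathbb C^p$ and $g,w$ on $\mathbb C$ with $H=g\circ h$ and $U=w\circ h$, such that either $h$ is entire or both $g$ and $w$ are rational. Off $Z$, the function $h$ is a holomorphic map to $\mathbb P^1$.*

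*Proof.* This is the classical common factor construction [17]. Remove from $\mathbb C^p$ the indeterminacy sets of $H$ and $U$. They lie in $Z$ and have codimension at least two, so the remainder $\mathcal X$ is connected and simply connected.

Fix $x\in\mathcal X$ and a small disc through $x$ on which $H$ is nonconstant. Its image under $(H,U)$ is an irreducible curve germ $C_x=\{Q=0\}$ in $\mathbb P^1\times\mathbb P^1$. Near a point of the disc where $H$ has nonzero derivative along the disc, $U$ is a function of $H$. So $Q(H,U)$ vanishes on an open set, and hence near $x$. Compose $(H,U)$ with the inverse of a primitive Puiseux parametrization of $C_x$. The result is continuous and holomorphic off $\{H=H(x)\}$, so it is holomorphic near $x$.

Irreducible curve germs, with these parametrizations as charts, form the Riemann surfaces of Weierstrass's analytic configurations. We have shown that $x\mapsto C_x$ is a holomorphic map into one of them, through which $H$ and $U$ factor. Let $h$ be its lift to the universal cover, which is the disc, $\mathbb C$, or $\mathbb P^1$. By the extension theorems of Riemann and Levi, $h$ extends to $\mathbb C^p$, holomorphically in the first two cases and meromorphically in the third. Liouville's theorem excludes the disc. The other two cases are the stated alternatives. ∎

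By nondegeneracy, the set $\mathcal C$ of complex critical points of $F$ is finite. It contains the minimizers of $F$ on $\mathbb R^p$, so it is nonempty. Put
$$\Lambda=\sum_{a\in\mathcal C}\sum_{j\in[p]}\frac{\|\nabla\theta_j\|}{|\theta_j-a_j|}.$$

**Lemma A.3.** *Let $b$ be a Möbius function of $h$, or let $b=e^h$ with $h$ entire. Suppose that $b$ has no zeros or poles off $Z$. Write $\nabla b/b=\lambda\nabla H$ and put $\Phi=\lambda\det V$. Then $\Phi\not\equiv0$, the functions $\Phi$ and $\Phi\theta_j$ are entire, and*
$$|\Phi|\,(1+\|\theta\|)^{d-p}\le C\,\|\nabla b/b\|\,\Lambda^{p-1}.\tag{A.2}$$

*Proof.* We have $\lambda\not\equiv0$, and $\det V>0$ on $\mathbb R^p$, so $\Phi\not\equiv0$. Since $\nabla H=V\nabla F(\theta)$,
$$\Phi\,\nabla F(\theta)=\operatorname{adj}(V)\,\nabla b/b.\tag{A.3}$$
Let $\delta$ be the distance from $\theta$ to $\mathcal C$. Nondegeneracy gives $\|\nabla F(\theta)\|\ge c\,\delta(1+\|\theta\|)^{d-2}$, and the definition of $\Lambda$ gives $\|V\|\le\delta\Lambda$. As $\delta^{p-2}\le C(1+\|\theta\|)^{p-2}$, taking norms in (A.3) proves (A.2).

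It remains to check holomorphy at a generic point of each hypersurface $Y=\{t=0\}$, where $t$ is a local coordinate. By Cramer's rule, the entries on the right of (A.3) are, up to sign, the coefficients of
$$\omega_j=\frac{db}{b}\wedge\bigwedge_{i\ne j}d\theta_i .$$
Call a 1-form *logarithmic* if it is a holomorphic combination of $dt/t$ and holomorphic forms. A product of $p$ such forms has at most a simple pole. There are three cases.

(i) Let $Y\not\subset Z$ and $\nabla F(\theta)\not\equiv0$ on $Y$. Then $\Phi$ is holomorphic by (A.3).

(ii) Let $Y\not\subset Z$ and $\theta\equiv a\in\mathcal C$ on $Y$. Write $\theta-a=t^m\xi$ with $\xi$ holomorphic and nonzero. Then $\nabla F(\theta)$ has order exactly $m$, and each $t^{-m}d\theta_i$ is logarithmic. Since $g(h)$ is constant on $Y$, so are $h$ and $b$. Hence $t^{-1}db/b$ is logarithmic. It follows that $\omega_j$ has order at least $m(p-1)$, and $\Phi$ has order at least $m(p-2)\ge0$.

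(iii) Let $Y\subset Z$. Then $\theta=\xi/t$ with $\xi$ holomorphic and nonzero. Since $\nabla F_d(\xi)\ne0$, the vector $\nabla F(\theta)$ has a pole of order exactly $d-1$. The forms $t\,d\theta_i$ and $db/b$ are logarithmic, so $\omega_j$ has a pole of order at most $p$. Thus $\Phi$ vanishes to order at least $d-1-p\ge1$.

In all three cases, $\Phi$ and $\Phi\theta_j$ are holomorphic. ∎

### A.5. Proof of Theorem 3.2

Put $T(r)=\sum_jT(r,\theta_j)$. Let $S(r)$ denote any quantity that is $O(\ln r+\ln^+T(r))$ outside a set of finite measure. By (N1) and (N2), we have $m(r,\Lambda)=S(r)$ and $T(r,H)\le CT(r)+O(1)$, and $T(r)=S(r)$ implies that $\theta$ is rational.

For $\Phi$ as in Lemma A.3 and $0<\gamma\le1$, we use the implication
$$|\Phi|(1+\|\theta\|)^\gamma\le\Gamma\quad\Longrightarrow\quad T(r)\le\frac{2p}{\gamma}\,m(r,\Gamma)+O(\ln r).\tag{A.4}$$
Indeed, $N(r,\theta_j)\le N(r,1/\Phi)$ and $\gamma\,m(r,\theta_j)\le m(r,\Gamma)+m(r,1/\Phi)$, while $T(r,1/\Phi)\le m(r,\Gamma)+O(\ln r)$.

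**Step 1: $g$ is rational.** Suppose not. Then $h$ is entire, and (A.2) and (A.4) with $b=e^h$ give
$$T(r)\le2p\,T(r,h)+2p\,m(r,\|\nabla h/h\|)+S(r).$$
By Picard's theorem, $g$ takes some finite value $\alpha$ at infinitely many points $z_i$. Zeros of $h-z_i$ are zeros of $H-\alpha$, with at least the same multiplicity. So (N2) gives, outside a set of finite measure,
$$(q-3)T(r,h)\le CT(r)+O(\ln r),$$
where $C$ does not depend on $q$. Fixing a large $q$, we obtain $T(r)=S(r)$, so $H$ is rational. But $\{H=\alpha\}$ contains infinitely many disjoint hypersurfaces $\{h=z_i\}$, a contradiction.

In particular, $T(r,h)=O(T(r)+\ln r)$. This has the following consequence.

$(*)$ *No $\Phi$ from Lemma A.3 satisfies $|\Phi|(1+\|\theta\|)^\gamma\le C\|\nabla b_1/b_1\|\Lambda^{p-1}$ with $\gamma>0$ and $b_1$ a Möbius function of $h$.*

Otherwise (A.4) gives $T(r)=S(r)$, so $\theta$ and $b_1$ are rational. The logarithmic gradient of a nonzero rational function tends to zero along a generic complex line through the origin. The entire function $\Phi$ would then vanish on those lines, contrary to $\Phi\not\equiv0$.

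**Step 2: $g$ is a polynomial, and $w,h,k$ are entire.** Off $Z$, the map $h$ omits at most one value in $\mathbb P^1$. If it omitted two, the Möbius map sending them to $0$ and $\infty$ would give a function $b$ for which (A.2) contradicts $(*)$. On the other hand, $h$ omits every pole of $g$ and of $w$ off $Z$.

Take real points $\eta_i$ with $H(\eta_i)\to\infty$ and $h(\eta_i)\to z_*\in\mathbb P^1$. Then $z_*$ is a pole of $g$, so it is the only omitted value. If $w$ were rational, it would have a pole in $\mathbb P^1$, necessarily $z_*$. This contradicts the boundedness of $U(\eta_i)$. Hence $w$ is transcendental, $h$ is entire, and $z_*=\infty$. Neither $g$ nor $w$ has a finite pole. Thus $H$ is entire, and $Z=\emptyset$ by Lemma A.1.

Let $n=\deg g$. From $g(h)=F(\theta)$ and ellipticity,
$$|h|\le C(1+\|\theta\|)^{d/n}\ \text{ on }\mathbb C^p,\qquad \|\theta\|\le C(1+|h|)^{n/d}\ \text{ on }\mathbb R^p.\tag{A.5}$$
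Since $G>0$, we have $|\tilde L(\eta)|\le\tilde L(\operatorname{Re}\eta)\le CL(\operatorname{Re}\eta)$. That is,
$$\ln|w(h(\eta))|\le C+k(\operatorname{Re}\eta)-\operatorname{Re}k(\eta).\tag{A.6}$$
Finally, $w$ is bounded on the connected unbounded set $h(\mathbb R^p)$, so (W1) applies to $w$.

**Step 3: growth along the axes.** Fix $j$. Put $\kappa(z)=k(ze_j)$, $h_j(z)=h(ze_j)$, and $M=M(r,\kappa)$. Let $\nu$ be the central index of $\kappa$, and take $r$ large and outside the exceptional sets of (W2).

By (A.6), $\ln|w\circ h_j|\le C+2M$ on $|z|\le r$. Applying (W2) to $h_j$ and (W1) to $w$ gives $M(r,h_j)\le CM^2$. This bound is trivial if $h_j$ is constant.

By (W2), $\kappa$ takes the value $M/2$ in $|z|\le r$. By (A.1) and convexity, $\kappa(x)\ge M/2$ at $x=r$ or at $x=-r$. At that point, (W2) and (A.5) give $\nu(r)M/(4r)\le|\kappa'(x)|\le CM^{2n/d}$. Therefore
$$1\le\nu(r)\le C\,r\,M^{2n/d-1}.\tag{A.7}$$
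Upper bounds on the axes pass to $\mathbb R^p$ through the convexity inequality $k(x)\le p^{-1}\sum_jk(px_je_j)$.

**Step 4: the case $2n<d$.** By (A.7), $M\le r^C$ along a sequence of radii tending to infinity, so each $\kappa$ is a polynomial. It is the cumulant function of $X_j$, and so it is quadratic by [15]. Hence $k$ has a quadratic upper bound, and the family is normal.

Now $\theta$ is an invertible affine function of $\eta$, and $h$ is a polynomial by (A.5). The vector $g'(h)\nabla h=V\nabla F(\theta)$ has finitely many zeros. Since $p\ge2$, this forces $n=1$, and we may assume $h=H$. Then (A.6) reads
$$\ln|w(F(\theta))|\le C+C\|\operatorname{Im}\theta\|^2,\qquad\theta\in\mathbb C^p.$$

For $\zeta=te^{i\varphi}$ with $|\varphi|\le\pi$, the equation $F(ze_1)=\zeta$ has a root $z=(t/F_d(e_1))^{1/d}e^{i\varphi/d}+O(1)$. As $d\ge4$, we get
$$\ln|w(te^{i\varphi})|\le C+C\varphi^2\sqrt t .$$
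On the boundary of the sector $\varepsilon\le\arg\zeta\le2\pi-\varepsilon$, this gives $\ln|w|\le C+C'\varepsilon\operatorname{Im}\sqrt\zeta$, with constants independent of $\varepsilon$. The function $w(\zeta)e^{iC'\varepsilon\sqrt\zeta}$ has order at most $1/2$, and the opening is less than $2\pi$. By the Phragmén–Lindelöf principle, the same bound holds inside the sector. Letting $\varepsilon\to0$ shows that $w$ is bounded, hence constant, a contradiction.

**Step 5: the case $2n\ge d$.** Take $b=e^h$, so that $\Phi=\det V/g'(h)$. By (A.2) and (A.5),
$$|\Phi|(1+\|\theta\|)^\gamma\le C\|\nabla h/h\|\Lambda^{p-1},\qquad\gamma=d-p-d/n\ge d-p-2\ge0.\tag{A.8}$$
By $(*)$ we must have $\gamma=0$, which means $d=2n=p+2$.

Now (A.7) and the monotonicity of $\nu$ give $\nu(r)=O(r)$ for all large $r$. Thus $k$ has an exponential upper bound on the axes and on $\mathbb R^p$, and so $\|\theta\|\le Ce^{C\|\eta\|}$ on $\mathbb C^p$. Hence $T(r)=O(r)$. By (A.8), $m(r,\Phi)=O(\ln r)$ outside a set of finite measure, so $\Phi$ is a nonzero polynomial.

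We finish by integrating over real points. Since $\Theta$ is unbounded, we can choose $x_0\in\mathbb R^p$ with $\|\theta(x_0)\|=2R$ as large as we like. Consider the truncated cone
$$\mathcal K_r=\{x\in\mathbb R^p:\ \|x-x_0\|\le r,\ \ \theta(x_0)^\top(x-x_0)\ge R\|x-x_0\|\}.$$
Monotonicity of $\nabla k$ gives $\|\theta\|\ge R$ on $\mathcal K_r$. There, by (A.5), $|g'(h)|\ge c\|\theta\|^{d-d/n}=c\|\theta\|^p$. Since $\theta$ is injective on $\mathbb R^p$ with Jacobian $\det V$,
$$\int_{\mathcal K_r}|\Phi(x)|\,dx\le C\int_{R\le\|y\|\le Ce^{Cr}}\frac{dy}{\|y\|^p}=O(r).$$
As $\Phi$ is a nonzero polynomial, scaling the cone shows that the left side is at least $cr^p$ for large $r$. This contradicts $p\ge2$. ∎

### A.6. Proof of Corollary 3.3

For $p=2$ the quartic is elliptic. It is nondegenerate because $\nabla F_4=4(\theta_1^3,\theta_2^3)$ and $4t^3+2t$ has simple roots. So Theorem 3.2 applies. For $p>2$, set $\eta_3=\dots=\eta_p=0$. The marginal law of $(X_1,X_2)$ and the function $\mathbb E_\mu[G\mid X_1,X_2]$ would give a light-tailed representation on $\mathbb R^2$ or $\mathbb R^2_+$. ∎

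### A.7. Proof of Proposition 4.1

Expand $vL_1=\sum_{x\in\mathbb Z^p}\beta(x)e^{\eta^\top x}$ on the tube. For every $\eta\in D$,
$$\beta(x)=(2\pi)^{-p}\int_{[-\pi,\pi]^p}(vL_1)(\eta+iy)\,e^{-(\eta+iy)^\top x}\,dy .$$
For $x\ne0$, integrate by parts $q$ times in a coordinate where $|x_j|$ is largest. This gives $|\beta(x)|\le Ce^{-\eta^\top x}(1+\|x\|)^{-q}$ for all $x$, uniformly in $\eta$. Taking the infimum over $D$ and using (4.1), we get $|\beta|\le C\mu_1$. Hence $|\beta*\mu_2|\le C\mu$.

The Laplace transform of $\beta*\mu_2$ is $vL$. So $G_0=\operatorname{Re}(\beta*\mu_2)/\mu$, defined on the support of $\mu$, has the required properties. ∎

### A.8. Proof of Theorem 4.2

For a nonnegative coordinate, $D=\{\rho e^\eta<1\}$ and $\theta=-\ln(1-\rho e^\eta)$. Hence $\theta'=e^\theta-1$.

For a free coordinate, $D=\{\rho e^{|\eta|}<1\}$ and $\theta=\operatorname{artanh}(\rho e^\eta)-\operatorname{artanh}(\rho e^{-\eta})$. Since $1-\rho^2=2\rho$, we have $\tanh\theta=\sinh\eta$. Hence $\theta'=\cosh\eta\cosh^2\theta$.

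These formulae give steepness and the stated variances. They also show that $|\operatorname{Im}\theta_j|\le\pi/2$ on the tube.

In each coordinate, every point $x$ of the support is reached by no jump, by one jump, or by one jump and a further jump of size one in the same direction. Its mass is therefore at least $c\rho^{|x|}(1+|x|)^{-2}$. Outside $\Theta$ we have $\sigma=\infty$. So (4.1) holds with $\mu_1=\mu$, $\mu_2=\delta_0$, and $q=2p$.

On the tube, $L$ is bounded because $\sum x^{-2}<\infty$. Each derivative of $Le^{-F(\theta)}$ equals $Le^{-F(\theta)}$ times a polynomial in the $\theta_j$, the $e^{\pm\theta_j}$, and the bounded functions $e^{\pm\eta_j}$ of the free coordinates. Ellipticity and the bound on $\operatorname{Im}\theta$ give $\operatorname{Re}F(\theta)\ge c\|\theta\|^2-C$. All these derivatives are thus bounded, and Proposition 4.1 applies to $v=e^{-F(\theta)}$. ∎

### A.9. Proof of Proposition 4.3

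The coefficients of $e^{\eta^\top x}$ in $\sum_n a_nP^n$ are nonnegative and have the finite sum $\sum_n a_n2^{-n}$. Let $\mu$ be the compound Poisson law with these intensities. Its cumulant function is $k$. The series for $B$ has radius of convergence one, which gives $D$. Steepness follows from $B\to\infty$ and $\nabla P\ne0$ on $\partial D$.

Clearly $\mu(0)>0$. For $x\in\mathbb Z^p\setminus\{0\}$, let $\eta^*\in\partial D$ attain $\sigma(x)$. The $2p$ numbers $\pi_j^\pm=e^{\pm\eta_j^*}/(4p)$ sum to one and are bounded below uniformly in $x$. The Lagrange condition gives $x_j=\tau(\pi_j^+-\pi_j^-)$ with $0<\tau\le C\|x\|$.

Put $n_j^\pm=\lfloor\tau\pi_j^\pm\rfloor$, and let $n$ be their sum. Then
$$n_j^+-n_j^-=x_j,\qquad 1\le n\le\tau,\qquad |n_j^\pm-n\pi_j^\pm|\le C.$$
The KL divergence of $(n_j^\pm/n)$ from $(\pi_j^\pm)$ is at most their $\chi^2$ divergence, which is $O(n^{-2})$. By the method of types [14, Section 11.1], the multinomial probability of these counts is at least $(n+1)^{-2p}e^{-n\mathrm{KL}}\ge cn^{-2p}$.

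So the coefficient of $e^{\eta^\top x}$ in $P^n$ is at least $cn^{-2p}e^{-\sigma(x)}$. The event of a single jump gives $\mu(x)\ge ca_nn^{-2p}e^{-\sigma(x)}$, which proves (4.1). ∎

We record some estimates on the tube for the next two proofs. Put $s=1-P(\eta)$, so that $|1-s|<1$. By periodicity we may assume $y=\operatorname{Im}\eta\in[-\pi,\pi]^p$. Then $\operatorname{Re}s\ge(2p)^{-1}\sum_j(1-\cos y_j)\ge c\|y\|^2$. For small $|s|$, the point $\eta$ is thus close to the real set $\partial D$, and
$$\|\operatorname{Im}\nabla P\|\le C\sqrt{|s|},\qquad c\le\|\operatorname{Re}\nabla P\|\le C.\tag{A.9}$$
Each derivative of $P$ is bounded on the tube.

### A.10. Proof of Theorem 4.4

Here $na_n=\int_0^{1/2}(1+t)^{-n}\,dt/\ln(1/t)\ge cn^{-2}$. Let $\operatorname{Re}s>0$ with $|s|$ small, and put $\ell=\ln(1/|s|)$.

The part of the integral defining $B$ with $t<|s|$ is $O(1/\ell)$. On the rest, replacing $1/(s+t)$ by $1/t$ costs at most $\int_{|s|}^{1/2}|s|\,t^{-2}\,dt/\ln(1/t)$. This is also $O(1/\ell)$, as one sees by splitting at $\sqrt{|s|}$. Thus
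$$B(s)=\ln\ell-\ln\ln2+O(1/\ell).$$
So Proposition 4.3 applies. Since $B$ is integrable on $(0,1)$, $L$ is bounded on the tube. By (A.9),
$$c\ln\ell\le\|\operatorname{Re}\theta\|\le C\ln\ell,\qquad\|\operatorname{Im}\theta\|=O(1/\ell).$$

Choose $R$ with $R+F\ge1$. The function $r\mapsto\min_{\|x\|=r}F(x)$ is semialgebraic and tends to infinity, so it eventually exceeds a positive power of $r$. Hence there is an integer $m$ for which $Q=(R+F)^m$ satisfies $Q(x)\ge\|x\|^2$ for large real $x$.

As $s\to0$, we have $Q(\theta)=Q(\operatorname{Re}\theta)+o(1)$ and $c(\ln\ell)^2\le Q(\operatorname{Re}\theta)\le(\ln\ell)^C$. For small $|s|$, therefore,
$$\operatorname{Re}e^{Q(\theta)}\ge\ell^2,\qquad|e^{Q(\theta)}|\le e^\ell .$$
Derivatives of $\theta$ of order $j$ are $O(|s|^{-j-1})$. So each derivative of $L\exp(-e^{Q(\theta)})$ is $O(e^{C\ell-\ell^2})$ near $s=0$, and it is bounded away from $s=0$. Proposition 4.1 applies with $\mu_1=\mu$. ∎

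### A.11. Proof of Theorem 4.5

Take $B(s)=s^{-1/(2d)}e^{\varepsilon/s}$, with $\varepsilon\in(0,1]$ to be chosen. Both $B$ and $B_1(s)=s^{-1/(2d)}$ satisfy the hypotheses of Proposition 4.3, and $B-B_1$ has nonnegative coefficients in $1-s$. Hence $\mu=\mu_1*\mu_2$, where $\mu_1$ corresponds to $B_1$ and satisfies (4.1). The transform $L_1$ is bounded on the tube, and its derivatives of order $j$ are $O(|s|^{-j})$.

Since $\operatorname{Re}s>0$, we have $|B|\ge|s|^{-1/(2d)}$. By (A.9) and ellipticity, there are $s_0,c_0>0$, independent of $\varepsilon$, such that for $|s|\le s_0$,
$$F(\theta)=B^d\zeta,\qquad|\zeta|\ge c_0,\qquad|\arg\zeta|\le\pi/8 .$$
We now make three choices in order.

1. Choose $R$ such that $|F(\theta)|\le R/2$ whenever $|s|\ge s_0$ and $\varepsilon\le1$.
2. Choose $s_1<s_0$ with $c_0s_1^{-1/2}\ge2R$. Then $|F(\theta)|\ge2R$ for $|s|\le s_1$.
3. Choose $\varepsilon\le\pi s_1/(8d)$. Then $|\arg F(\theta)|\le\pi/4+\pi/8+\pi/8=\pi/2$ for $s_1\le|s|\le s_0$.

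In all three regions,
$$|R+F(\theta)|\ge\tfrac12\max\{R,|F(\theta)|\}\ge c(1+|B|)^d .$$
In particular $R+F$ has no real zero, so it is positive on $\mathbb R^p$.

We have $|B^{(j)}|\le C|B||s|^{-2j}$, so derivatives of $F(\theta)$ of order $j$ are $O((1+|B|)^d|s|^{-2j})$. Those of $v=(R+F(\theta))^{-m}$ are therefore $O(|s|^{m/2-2j})$. With $m=4q$, the derivatives of $vL_1$ up to order $q$ are bounded, and Proposition 4.1 gives the representation.

At real points, $V=B\nabla^2P-B'\nabla P\nabla P^\top$, so $\|V\|\le CB/s^2$. For small $s$ we have $\|\theta\|\ge cB\ge ce^{\varepsilon/s}$, which gives the variance bound. For $s$ bounded away from zero, $V$ is bounded. ∎

### A.12. Proof of Corollary 4.6

By (2.3), the iterates stay in a sublevel set of $F$, and hence in a closed ball. On that ball $cI\preceq V\preceq CI$. The KL divergence is a Bregman divergence in $\theta$ whose kernel has Hessian $V^{-1}$. So (2.2) and (2.3) give
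$$f(\theta)-f(\theta^+)\ge c\|\theta^+-\theta\|^2\ge c'\|\nabla f(\theta)\|\,\|\theta^+-\theta\|.$$
A bounded sequence satisfying these inequalities for a real analytic $f$ converges [1, Theorem 3.2]. By (2.2), $\nabla f$ vanishes at the limit. In all three constructions $\psi'<0$ on $F(\mathbb R^p)$, so $\nabla F$ vanishes there too. ∎
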